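\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uN}{\tilde u_N}
\newcommand{\pN}{\tilde p_N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Short Proof of an Error Estimate]{A Short Proof of the Error Estimate for Deep Learning Approximations of the Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the estimate of Biswas, Tian and Ulusoy that bounds the error of a neural network approximation of the two-dimensional Navier-Stokes equations by the value of its loss function. The proof consists of one linear lemma and one energy inequality, and it needs only the $L^2$ theory of the Stokes operator. It also avoids a step of the original argument that fails at the boundary.
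\end{abstract}

\maketitle

\section{Introduction}

Deep neural networks are now a common tool for solving partial differential equations. A network is trained to make a loss function small, and the loss collects the residuals of the equation and of its side conditions \cite{RPK}. Since training need not reach a global minimum, one wants to bound the error by whatever value of the loss has been attained. For incompressible flow in a bounded domain there is a specific obstacle. The network is neither divergence free nor zero on the boundary, so the error is not an admissible test function in the energy method.

For the two-dimensional Navier-Stokes equations, such a bound is the main result of Biswas, Tian and Ulusoy \cite[Theorem 3.4]{BTU}; our numbering and comments refer to the arXiv version of August 2020. Their argument splits the network by a three-term Hodge decomposition, derives a perturbed Navier-Stokes system for its Leray projection, estimates the perturbations one by one in a dual norm, and then applies a stability lemma. It uses that the Leray projection vanishes on the boundary \cite[after (5.3)]{BTU}. In general only the normal component vanishes: the rotation $(-x_2,x_1)$ of the unit disc is its own projection. Later estimates have different hypotheses. De Ryck, Jagtap and Mishra \cite{DJM} work on the torus, with constants that depend on the $C^1$ norm of the network. Liu, Li and Yang \cite{LLY} treat Dirichlet conditions by lifting the residuals at each fixed time, and their loss contains the time derivatives of the boundary and divergence residuals. The loss of \cite{BTU} does not contain these derivatives.

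The goal of this paper is a short and complete proof of the theorem of \cite{BTU}, with the same loss, norm and rate. We write the error as $w+z$, where $w$ solves the no-slip Stokes problem driven by the whole right-hand side of the error equation. Duhamel's formula shows that $z$ is small, and the energy equality shows that $w$ is small.

Splittings of this kind are well known in the existence theory for nonhomogeneous data; see Farwig, Kozono and Sohr \cite{FKS}. Treating the Leray projection by an evolution equation and its complement by an elliptic one is the method of Raymond \cite{R07,R10}. The duality formula that we use is the one behind very weak solutions, introduced by Amann and extended to nonzero divergence in \cite{FGS}. The elliptic bound for the gradient part and the concluding Gronwall argument have counterparts in \cite{BTU}. We claim none of these ideas.

The simplification comes from asking less of $z$. The theory of very weak solutions places $z$ in a Serrin class, such as $L^4_tL^4_x$ in the plane, by means of the $L^q$ theory of the Stokes operator. But the penalty term of the loss already bounds the network in $L^4_tL^6_x$. If the network is kept whole as the transporting velocity, then no term is quadratic in $z$, and a bound for $z$ in $L^4_tL^3_x$ suffices. This bound follows from the spectral theorem and Young's convolution inequality. No maximal regularity theorem, nonlinear auxiliary problem or continuation argument is needed.

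Section \ref{sec:prelim} fixes the notation and recalls the inequalities we use. Section \ref{sec:main} states the error estimate, together with a proposition showing that the tangential boundary values cannot be ignored. The proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<T<\infty$, and $\Omega\subset\R^2$ is a bounded connected open set with $C^2$ boundary, as in \cite[Proposition 5.1]{BTU}. Its outer unit normal is $n$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $L^r_TY$ for $L^r([0,T];Y)$. Function spaces are over $\Omega$ unless otherwise indicated. Constants denoted by $c$ depend only on $\Omega$ and $T$.

\subsection{Neural networks}
Let $\mathscr F_N$ be a class of networks of complexity $N$ in the variables $(x,t)$, with a smooth activation function such as $\tanh$. The architecture plays no role. Of a velocity and pressure pair $(\uN,\pN)\in\mathscr F_N$ we use only that
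\[
\uN\in X:=H^1([0,T];L^2)\cap L^2_TH^2,\qquad \pN\in L^2_TH^1 .
\]
Recall that $X\subset C([0,T];H^1)\cap L^2_TL^\infty$. Hence $a\cdot\nabla b\in L^2_TL^2$ for all $a,b\in X$.

\subsection{Sobolev and trace inequalities}
For $v\in H^1(\Omega)$ we have
\begin{gather}
\|v\|_{L^q}\le c\,\|v\|^{2/q}\|v\|_{H^1}^{1-2/q},\qquad q=3,4,6,\label{GN}\\
\|v\|_{H^{1/2}(\partial\Omega)}\le c\,\|v\|_{H^1},\qquad
\|v\|_{L^2(\partial\Omega)}\le c\,\|v\|^{1/2}\|v\|_{H^1}^{1/2}.\label{trace}
\end{gather}
These are the Gagliardo-Nirenberg inequality and the trace inequalities of \cite[Section 1.5.1]{Gr}. If $v\in H^1_0$, Poincar\'e's inequality allows us to replace $\|v\|_{H^1}$ by $\|\nabla v\|$.

\section{Main results}\label{sec:main}

Let $f\in L^2_TL^2$, and consider the Navier-Stokes equations
\begin{equation}\label{NSE}
\begin{gathered}
\partial_tu-\Delta u+u\cdot\nabla u+\nabla p=f,\qquad \nabla\cdot u=0,\\
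u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0 .
\end{gathered}
\end{equation}
A solution is \emph{strong} if $u\in L^2_TH^2\cap L^\infty_TH^1_0$. The equation then gives $u\in X$. The following is \cite[Theorem 3.4]{BTU}, with the dependence of the constant made explicit.

\begin{theorem}\label{main}
Let $u$ be a strong solution of \eqref{NSE}, let $\varepsilon,\lambda>0$, and suppose that $(\uN,\pN)\in\mathscr F_N$ satisfies
\begin{equation}\label{loss}
\begin{aligned}
&\|\uN|_{\partial\Omega}\|_{L^4_TH^{1/2}(\partial\Omega)}^4+\|\uN(\cdot,0)-u_0\|^2\\
&\quad+\|\partial_t\uN-\Delta\uN+\uN\cdot\nabla\uN+\nabla\pN-f\|_{L^2_TL^2}^2\\
&\quad+\|\nabla\cdot\uN\|_{L^4_TL^2}^4+\lambda\|\uN\|_{L^4_TH^1}^4\le\varepsilon^2 .
\end{aligned}
\end{equation}
Then
\begin{equation}\label{error}
\|u-\uN\|_{L^4_TL^2}\le C\Big(\varepsilon^{1/2}+\frac{\varepsilon}{\lambda^{1/4}}\Big),
\end{equation}
where $C$ depends only on $\Omega$, $T$ and $M:=\|\nabla u\|_{L^4_TL^2}$.
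\end{theorem}

In \cite{BTU}, the bound \eqref{error} is deduced from the intermediate estimate
\begin{equation}\label{false}
\sup_{0\le t\le T}\|u(t)-\PP\uN(t)\|\le C\Big(\varepsilon^{1/2}+\frac{\varepsilon}{\lambda^{1/4}}\Big),
\end{equation}
where $\PP$ is the Leray projection. The next statement explains why we take another route. It is not used in the proof of Theorem \ref{main}.

\begin{proposition}\label{counter}
Let $\Omega$ be the unit disc, $T=1$, $f=0$ and $u=0$. There is no constant $C$ such that \eqref{loss} implies \eqref{false} for all $\varepsilon,\lambda>0$ and all smooth pairs $(\uN,\pN)$.
\end{proposition}

By approximation, the implication also fails for any family of networks that is dense in $C^2(\overline\Omega\times[0,1])$.

\section{Navier-Stokes Equations: Proofs of the Main Results}\label{sec:proofs}

\subsection{Functional analytic framework}
Let $H$ and $V$ be the closures, in $L^2$ and $H^1$ respectively, of the smooth divergence-free fields with compact support in $\Omega$. Let $\PP$ be the orthogonal projection of $L^2$ onto $H$. The Stokes operator $A=-\PP\Delta$, with domain $D(A)=H^2\cap V$, is positive and self-adjoint in $H$. For $\phi\in D(A)$ one has $\|\nabla\phi\|=\|A^{1/2}\phi\|$ and $\|\phi\|_{H^2}\le c\|A\phi\|$; see \cite[Chapters 3 and 4]{CF}.

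Put $S(t)=e^{-tA}\PP$, a self-adjoint operator on $L^2$. By the spectral theorem,
\begin{equation}\label{spectral}
\|S(t)\psi\|+t^{1/2}\|\nabla S(t)\psi\|+t\,\|S(t)\psi\|_{H^2}\le c\,\|\psi\|,\qquad t>0 .
\end{equation}
Given $v_0\in L^2$ and $F\in L^2_TL^2$, the no-slip Stokes problem $w'+Aw=\PP F$, $w(0)=\PP v_0$, has the solution
\begin{equation}\label{duhamel}
w(t)=S(t)v_0+\int_0^tS(t-s)F(s)\,ds .
\end{equation}
It belongs to $C([0,T];H)\cap L^2_TV$, the function $\|w\|^2$ is absolutely continuous, and
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|w\|^2+\|\nabla w\|^2=(F,w)\qquad\text{for a.e. }t;
\end{equation}
see \cite[Chapter III, \S1]{T}.

\subsection{Hodge decomposition}
For a vector field $v\in H^1$ we have $v-\PP v=\nabla\chi$, where $\chi$ is a weak solution of
\[
\Delta\chi=\nabla\cdot v\ \text{ in }\Omega,\qquad \partial_n\chi=v\cdot n\ \text{ on }\partial\Omega .
\]
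A weak solution of the Neumann problem $\Delta\chi=h\in L^2$, $\partial_n\chi=g\in H^{1/2}(\partial\Omega)$ satisfies $\|\nabla\chi\|_{H^1}\le c(\|h\|+\|g\|_{H^{1/2}(\partial\Omega)})$; see \cite[Chapter I, \S1]{GR}. Together with \eqref{GN} and \eqref{trace}, this gives
\begin{equation}\label{hodge}
\|v-\PP v\|_{L^3}+\|\PP v\|_{L^2(\partial\Omega)}\le c\big(\|\nabla\cdot v\|+\|v\|_{H^{1/2}(\partial\Omega)}\big).
\end{equation}
Moreover, $(\nabla\nabla\chi,\nabla\phi)=0$ for $\phi\in V$. Indeed, for smooth compactly supported $\phi\in V$ this product equals $(\chi,\Delta\nabla\cdot\phi)=0$, and such $\phi$ are dense in $V$. Green's formula therefore yields, for $v\in H^2$ and $\phi\in D(A)$,
\begin{equation}\label{green}
-(\Delta v,\phi)=(\nabla\PP v,\nabla\phi)=(v,A\phi)+\int_{\partial\Omega}\PP v\cdot\partial_n\phi .
\end{equation}

\subsection{Proofs}
We begin with the linear lemma. It says that a field with small divergence and small trace is close to the no-slip Stokes flow with the same force and initial value.

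\begin{lemma}\label{linear}
Let $v\in X$ and $F\in L^2_TL^2$ satisfy $\PP(\partial_tv-\Delta v)=\PP F$. Define $w$ by \eqref{duhamel} with $v_0=v(0)$, and let $d(t)=\|\nabla\cdot v(t)\|+\|v(t)\|_{H^{1/2}(\partial\Omega)}$. Then
\[
\|v-w\|_{L^4_TL^3}\le c\,\|d\|_{L^4(0,T)} .
\]
\end{lemma}

\begin{proof}
Let $\psi\in L^2$. Combining \eqref{spectral} with \eqref{trace} and with \eqref{GN}, we get
\[
\|\partial_nS(t)\psi\|_{L^2(\partial\Omega)}\le c\,t^{-3/4}\|\psi\|,\qquad
\|S(t)\psi\|_{L^3}\le c\,t^{-1/6}\|\psi\| .
\]
Since $S(t)$ is self-adjoint, the second bound implies $\|S(t)\psi\|\le c\,t^{-1/6}\|\psi\|_{L^{3/2}}$. Writing $S(t)=S(t/2)S(t/2)$, we obtain
\begin{equation}\label{kernel}
\|\partial_nS(t)\psi\|_{L^2(\partial\Omega)}\le c\,t^{-11/12}\|\psi\|_{L^{3/2}} .
\end{equation}

Fix $t\in(0,T]$ and put $\phi(s)=S(t-s)\psi$, so that $\phi'=A\phi$ for $s<t$. By \eqref{green},
\[
\frac{d}{ds}(v,\phi)=(\partial_sv,\phi)+(v,A\phi)=(F,\phi)-\int_{\partial\Omega}\PP v\cdot\partial_n\phi .
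\]
The right-hand side is integrable on $(0,t)$ by \eqref{hodge} and \eqref{kernel}, because $d$ is bounded. Also $\phi(s)\to\PP\psi$ in $L^2$ as $s\uparrow t$. Integrating and using \eqref{duhamel}, we find
\[
(\PP v(t)-w(t),\psi)=-\int_0^t\!\int_{\partial\Omega}\PP v(s)\cdot\partial_nS(t-s)\psi\;ds .
\]
Take the supremum over $\psi\in L^2$ with $\|\psi\|_{L^{3/2}}\le1$, and add the bound for $v-\PP v$. By \eqref{hodge} and \eqref{kernel},
\[
\|v(t)-w(t)\|_{L^3}\le c\,d(t)+c\int_0^t(t-s)^{-11/12}d(s)\,ds .
\]
Since $t^{-11/12}\in L^1(0,T)$, Young's convolution inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
\begin{proof}
By \eqref{loss}, $\|\uN\|_{L^4_TH^1}\le\varepsilon^{1/2}\lambda^{-1/4}$. The left-hand side of \eqref{error} is therefore at most $cM+\varepsilon^{1/2}\lambda^{-1/4}$, which settles the case $\varepsilon\ge1$. Assume $\varepsilon<1$.

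Let $\tilde h=\nabla\cdot\uN$, and let $\tilde f$ be the momentum residual in the second line of \eqref{loss}. The error $v=\uN-u\in X$ satisfies
\[
\PP(\partial_tv-\Delta v)=\PP F,\qquad F:=\tilde f-\uN\cdot\nabla v-v\cdot\nabla u\in L^2_TL^2,
\]
and it has the same divergence and trace as $\uN$. Take $w$ from Lemma \ref{linear} and set $z=v-w$. By the lemma and \eqref{loss},
\begin{equation}\label{small}
\|z\|_{L^4_TL^3}\le c\,\varepsilon^{1/2},\qquad \|w(0)\|^2+\|\tilde f\|_{L^2_TL^2}^2\le\varepsilon^2 .
\end{equation}

For a.e.\ $t$ we have $w\in H^1_0$ and $z\in H^1$, so integration by parts gives
\[
-(\uN\cdot\nabla v,w)=\tfrac12(\tilde hw,w)+(\tilde hz,w)+(\uN\cdot\nabla w,z).
\]
Put $m(t)=\|\tilde h(t)\|+\|\nabla u(t)\|$, and note that $\|m\|_{L^4(0,T)}\le1+M$. By H\"older's inequality and \eqref{GN},
\begin{align*}
(F,w)&\le\|\tilde f\|\|w\|+m\|w\|_{L^4}^2+\|z\|_{L^3}\big(m\|w\|_{L^6}+\|\uN\|_{L^6}\|\nabla w\|\big)\\
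&\le c\Big(\|\tilde f\|+m\|w\|+\big(m+\|\uN\|_{H^1}\big)\|z\|_{L^3}\Big)\|\nabla w\| .
\end{align*}
Inserting this in \eqref{energy} and absorbing $\|\nabla w\|$, we obtain
\[
\frac{d}{dt}\|w\|^2\le c\,m^2\|w\|^2+c\,\|\tilde f\|^2+c\big(m+\|\uN\|_{H^1}\big)^2\|z\|_{L^3}^2 .
\]
Gronwall's inequality, the Cauchy-Schwarz inequality in time and \eqref{small} now give
\[
\sup_{[0,T]}\|w\|^2\le c\,e^{c(1+M)^2}\Big(\varepsilon^2+\big(1+M+\varepsilon^{1/2}\lambda^{-1/4}\big)^2\varepsilon\Big)
\le C\Big(\varepsilon+\frac{\varepsilon^2}{\lambda^{1/2}}\Big).
\]
Since $\|v\|_{L^4_TL^2}\le T^{1/4}\sup_{[0,T]}\|w\|+c\|z\|_{L^4_TL^3}$, the estimate \eqref{error} follows.
\end{proof}

\begin{remark}
Any exponent $q\in(2,4)$ could replace $3$. The energy estimate needs $q>2$. The kernel in the lemma becomes $t^{-5/4+1/q}$, which is integrable when $q<4$. Expanding the transporting velocity as $\uN=u+w+z$ would create the term $z\cdot\nabla z$, whose usual estimate calls for the excluded value $q=4$. These exponents are two-dimensional, and we make no claim about the three-dimensional extension mentioned in the introduction of \cite{BTU}.
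\end{remark}

\noindent\textbf{Proof of Proposition \ref{counter}:}
\begin{proof}
Suppose that such a constant exists. We use polar coordinates with unit vectors $\mathbf e_r,\mathbf e_\theta$. For $0\ne\gamma\in C_c^\infty(0,1)$, let $U$ be the smooth solution of
\[
\partial_tU=\Delta U,\qquad U(0)=0,\qquad U|_{\partial\Omega}=\gamma(t)\mathbf e_\theta .
\]
By symmetry, $U=a(r,t)\mathbf e_\theta$. Hence $\nabla\cdot U=0$, $\PP U=U$, and $U\cdot\nabla U=-r^{-1}a^2\mathbf e_r$ is a gradient. For $\eta>0$ and a suitable smooth pressure, the loss of $\eta U$ is therefore
\[
\varepsilon^2:=\eta^4\Big(\|\mathbf e_\theta\|_{H^{1/2}(\partial\Omega)}^4\|\gamma\|_{L^4(0,1)}^4+\lambda\|U\|_{L^4_TH^1}^4\Big).
\]
Choose $\lambda$ so that the two terms are equal. Dividing \eqref{false} by $\eta$ and letting $\eta\to0$, we get $\|U(1)\|\le C'\|\gamma\|_{L^4(0,1)}$, with $C'$ independent of $\gamma$.

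Let $j_k\sim\pi k$ be the positive zeros of the Bessel function $J_1$. The fields
\[
\phi_k=-\frac{J_1(j_kr)}{\sqrt\pi\,J_1'(j_k)}\,\mathbf e_\theta
\]
are orthonormal in $L^2$ and satisfy $-\Delta\phi_k=j_k^2\phi_k$. On $\partial\Omega$ we have $\phi_k=0$ and $\partial_n\phi_k=-\pi^{-1/2}j_k\mathbf e_\theta$. Thus $\frac{d}{dt}(U,\phi_k)+j_k^2(U,\phi_k)=2\sqrt\pi\,j_k\gamma$, and Bessel's inequality gives, for every $K$,
\[
4\pi\sum_{k=1}^Kj_k^2\Big(\int_0^1e^{-j_k^2s}\gamma(1-s)\,ds\Big)^2\le C'^2\|\gamma\|_{L^4(0,1)}^2 .
\]
By density this holds for all $\gamma\in L^4(0,1)$, in particular for $\gamma(1-s)=s^{-1/4}(\log(2/s))^{-1/2}$. Restricting the integral to $\frac12j_k^{-2}<s<j_k^{-2}$, we see that the $k$-th term is at least a fixed positive multiple of $1/(j_k\log j_k)$. The sum is then unbounded as $K\to\infty$, a contradiction.
\end{proof}

\end{document}
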